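\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{proposition}{Proposition}
\newcommand{\infnorm}[1]{\left\|#1\right\|_\infty}
\newcommand{\KL}[2]{D_{\mathrm{KL}}[#1\,\|\,#2]}
\newcommand{\B}{\mathcal{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\St}{\mathbb{S}}

\title{A short telescoping proof that policy gradients\\ and soft Q-learning are equivalent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Soft Q-learning and entropy-regularized policy gradients, taken in expectation and run to optimality, produce the same value function and the same policy. The usual proof builds a fixed point of the soft Bellman operator by contraction, and then verifies that this fixed point is the optimal value. We show that the verification can do both jobs. Applied to the iterates of the operator, it gives one identity, from which existence, uniqueness, optimality and geometric convergence follow in a few lines. No fixed point theorem is used, nor monotonicity or contraction of any operator. The proof covers arbitrary measurable state and action spaces, history-dependent policies, and rewards that may be unbounded in the action.
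\end{abstract}

\section{Introduction and setting}

An entropy-regularized control problem can be approached from two sides:
\begin{itemize}
\item \emph{Soft Q-learning} \citep{fox,haarnoja} iterates a Bellman update in which a log-sum-exp replaces the maximum over actions, and plays the Boltzmann policy of the result.
\item \emph{Policy gradient} methods \citep{mnih,schulman} work on the policy itself, and ascend its expected return with an entropy bonus.
\end{itemize}
The two have the same solution \citep{nachum,schulman}. \citet{rm} explain this by the Donsker--Varadhan formula and a contraction estimate. Their argument settles the bandit case, and they describe its multi-step extension as heuristic, since it assumes Bellman's principle for the regularized problem. Complete proofs add a further step, which identifies the fixed point with the supremum over policies \citep{nachum,geist,kerimkulov,jhaveri}. This note contributes the following:
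\begin{enumerate}
\item We prove the full multi-step equivalence from one telescoping sum, which replaces both the fixed point argument and that further step.
\item We use the same sum to show that it does not matter whether policy ascent is stopped at a global maximum or at a stationary point.
\end{enumerate}

We now fix notation. States and actions range over measurable spaces $\St$ and $\A$. We are given a transition kernel $p(ds'|s,a)$, a measurable real reward $r(s,a)$, a discount $\gamma\in[0,1)$ and a temperature $\beta>0$. Densities on $\A$ refer to a $\sigma$-finite measure $\mu$, such as counting measure, Lebesgue measure or a reference policy.\footnote{Everything holds verbatim for a state-dependent reference policy $\mu(da|s)$. We use the conventions $0^0=1$, $0\log0=0$ and $0\cdot\infty=0$.} Let $\F$ be the set of bounded measurable functions on $\St$. Our only assumption is that
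\begin{equation}\label{assumption}
s\mapsto\log\int_\A e^{r(s,a)/\beta}\,d\mu(a)\quad\text{is bounded.}
\end{equation}
It holds, for example, if $r$ is bounded and $0<\mu(\A)<\infty$.

\paragraph{The value side.} For $V\in\F$ let $Q_V(s,a)=r(s,a)+\gamma\int V(s')\,p(ds'|s,a)$. The soft Bellman operator and the Boltzmann policy are
\begin{equation}\label{defs}
(\B V)(s)=\beta\log\int_\A e^{Q_V(s,a)/\beta}\,d\mu(a),
\qquad
g_V(a|s)=e^{(Q_V(s,a)-(\B V)(s))/\beta}.
\end{equation}
Since $Q_V-r$ is bounded, \eqref{assumption} says exactly that $\B$ maps $\F$ to itself. By construction $g_V(\cdot|s)$ is a positive probability density.

\paragraph{The policy side.} A policy $\pi$ is a sequence of jointly measurable probability densities $\pi_t(a|h_t)$, where $h_t=(s_0,a_0,\dots,s_t)$ is the history. Write $\E^\pi_s$ for the expectation when $s_0=s$ and actions are drawn from $\pi$. The policy gradient objective and its optimal value are
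\begin{equation}\label{objective}
V^\pi(s)=\sum_{t\ge0}\gamma^t\,\E^\pi_s\big[r(s_t,a_t)-\beta\log\pi_t(a_t|h_t)\big],
\qquad
V^*(s)=\sup_\pi V^\pi(s).
\end{equation}
The proof of Proposition~\ref{identity} shows that $V^\pi(s)$ is well defined in $[-\infty,\infty)$. We assume nothing about $V^*$, not even measurability.

\section{A telescoping identity for policy evaluation}

\subsection{Bellman iterates and policy entropy}

For probability densities $q$ and $g$ with $g>0$, we have
\[
\KL{q}{g}=\int q\log\frac qg\,d\mu=\int\Big(q\log\frac qg-q+g\Big)\,d\mu .
\]
Since $x\log x\ge x-1$, with equality only at $x=1$, the last integrand is nonnegative and vanishes only where $q=g$. So $\KL qg\in[0,\infty]$, and it is zero exactly when $q=g$ $\mu$-a.e. Below, $\KL{\pi_t}{g}$ stands for $\KL{\pi_t(\cdot|h_t)}{g(\cdot|s_t)}$.

The idea is to run the iterates $\B^nV,\B^{n-1}V,\dots,V$ along the trajectory, and then to stay at $V$.

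\begin{proposition}\label{identity}
\textbf{Telescoping identity.} Let $V\in\F$ and $n\ge0$, and put $W_t=\B^{\max(n-t,0)}V$. For every policy $\pi$ and state $s$,
\begin{equation}\label{main}
V^\pi(s)=(\B^nV)(s)
-\beta\sum_{t\ge0}\gamma^t\,\E^\pi_s\,\KL{\pi_t}{g_{W_{t+1}}}
+\sum_{t\ge n}\gamma^t\,\E^\pi_s\,(\B V-V)(s_t).
\end{equation}
\end{proposition}

\begin{proof}
For $W\in\F$, the definition of $g_W$ reads $r=\B W-\gamma\int W\,dp+\beta\log g_W$. Evaluate this at $(s_t,a_t)$, subtract $\beta\log\pi_t(a_t|h_t)$, and take expectations:\footnote{The terms in $W$ and $\B W$ are bounded. The negative part of $\log(\pi_t/g_W)$ has conditional expectation at most $1$ given $h_t$, because $q\log(q/g)\ge-g$. So all the expectations exist, and we may condition on $h_t$.}
\begin{equation}\label{step}
\E^\pi_s\big[r(s_t,a_t)-\beta\log\pi_t(a_t|h_t)\big]
=\E^\pi_s\big[(\B W)(s_t)-\gamma W(s_{t+1})\big]-\beta\,\E^\pi_s\,\KL{\pi_t}{g_W}.
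\end{equation}
Take $W=W_{t+1}$. Then $\B W$ equals $W_t$ for $t<n$, and $W_t+(\B V-V)$ for $t\ge n$. Multiply by $\gamma^t$ and sum. The divergences are nonnegative and the other terms are uniformly bounded, so the series may be split. The terms $\E^\pi_s[\gamma^tW_t(s_t)-\gamma^{t+1}W_{t+1}(s_{t+1})]$ telescope to $W_0(s)=(\B^nV)(s)$.
\end{proof}

\subsection{Proving the equivalence}

\begin{proposition}\label{equivalence}
\textbf{Equivalence of policy gradients and soft Q-learning.}
\begin{enumerate}
\item[(i)] For all $V\in\F$ and $n\ge0$,
\[
\infnorm{V^*-\B^nV}\le\varepsilon_n:=\frac{\gamma^n}{1-\gamma}\infnorm{\B V-V}.
\]
\item[(ii)] The optimal value $V^*$ is the unique solution in $\F$ of the soft Bellman equation $\B V=V$.
\item[(iii)] With $\pi^*=g_{V^*}$, every policy $\pi$ satisfies
\begin{equation}\label{gap}
V^*(s)-V^\pi(s)=\beta\sum_{t\ge0}\gamma^t\,\E^\pi_s\,\KL{\pi_t}{\pi^*}.
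\end{equation}
Hence $\pi^*$ is optimal from every state, and uniquely so: $\pi$ is optimal from $s$ if and only if, for each $t$ with $\gamma^t>0$, the distributions $\pi_t(\cdot|h_t)$ and $\pi^*(\cdot|s_t)$ coincide almost surely.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) The last sum in \eqref{main} has absolute value at most $\varepsilon_n$. The sum of divergences is nonnegative for every policy, and is zero for the policy $\pi_t=g_{W_{t+1}}$. Take the supremum over $\pi$.

(ii) By (i), $V^*$ is the uniform limit of $\B^n0$, so $V^*\in\F$. Letting $n\to\infty$ in $\B^{n+1}0=\B(\B^n0)$ gives $V^*=\B V^*$, since the integrands in \eqref{defs} are dominated by a constant multiple of $e^{r/\beta}$. Any solution $V$ has $\varepsilon_0=0$, and so equals $V^*$.

(iii) This is \eqref{main} with $V=V^*$ and $n=0$. Its right side vanishes exactly when each term does.
\end{proof}

The proof is complete, and it remains only to restate the result for action values. In expectation, soft Q-learning is the iteration
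\[
V_k(s)=\beta\log\int_\A e^{Q_k(s,a)/\beta}\,d\mu(a),\qquad Q_{k+1}=Q_{V_k},
\]
started from any measurable $Q_0$ with $V_0\in\F$. Then $V_k=\B^kV_0$ converges uniformly to $V^*$. Therefore $Q_k$ converges uniformly to $Q_{V^*}$, which is the only fixed point of the iteration, and the log-density $(Q_k-V_k)/\beta$ of its Boltzmann policy converges uniformly to $\log\pi^*$. \emph{Soft Q-learning thus converges to the unique maximizer of the policy gradient objective.}

At $\gamma=0$, parts (ii) and (iii) say that
\[
\max_\pi\int_\A(r-\beta\log\pi)\,\pi\,d\mu=\beta\log\int_\A e^{r/\beta}\,d\mu,
\]
with the maximum attained only at $\pi\propto e^{r/\beta}$. This is the Donsker--Varadhan formula, the bandit case of \citet{rm}.

\subsection{Interpretation}

A complete proof along the usual lines has four stages:
\begin{enumerate}
\item Solve the one-step maximization over action distributions.
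\item Prove that $\B$ is a contraction for the supremum norm.
\item Obtain a fixed point from Banach's theorem and the completeness of $\F$.
\item Identify that fixed point with $\sup_\pi V^\pi$, using policy evaluation operators, policy improvement, or a telescoping sum.
\end{enumerate}
Stage 4 cannot be left out, as it is the only one that mentions the multi-step objective. The shortest way we know to carry out stages 1 and 4 is to prove \eqref{main} in the special case $\B V=V$. The general case is the same computation, and it makes stages 2 and 3 unnecessary. There is no limit to construct, because $V^*$ is already defined by \eqref{objective} and \eqref{main} bounds its distance to each iterate. All that is left of those two stages is one passage to the limit under an integral.

The only fact about entropy that we used is the nonnegativity of the divergence, with its equality case. No proof can avoid it, since it is the instance $\gamma=0$, $r=\beta\log g$ of the result itself.

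\section{Policy optimality gap and stationary points}

Like \citet{rm}, we have taken training to optimality to mean reaching the maximum of the objective. Gradient ascent only seeks a stationary point, and $V^\pi$ need not be concave in $\pi$. The case $n=0$ of \eqref{main} shows that the two readings agree. This section is a complement, and is not needed for Proposition~\ref{equivalence}.

\begin{proposition}\label{stationary}
\textbf{The slope bounds the gap.} Let $\pi(a|s)$ be a policy that depends only on the current state, and suppose that $V=V^\pi$ is bounded. For $0<\eta\le1$ put $\pi^\eta=(1-\eta)\pi+\eta\,g_V$. Then
\[
\infnorm{V^*-V^\pi}\le\frac1{1-\gamma}\,\sup_s\,\liminf_{\eta\downarrow0}\frac{V^{\pi^\eta}(s)-V^\pi(s)}{\eta}.
\]
In particular, if moving towards $g_V$ brings no first-order gain at any state, then $\pi(\cdot|s)=\pi^*(\cdot|s)$ $\mu$-a.e.\ for every $s$.
\end{proposition}

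\begin{proof}
Put $\delta=\B V-V$. The Markov property gives $V(s)=\E^\pi_s[r(s,a_0)-\beta\log\pi(a_0|s)+\gamma V(s_1)]$. By \eqref{step} with $t=0$ and $W=V$, this means that $\delta=\beta\KL{\pi}{g_V}\ge0$ at every state. Convexity of $x\log x$ gives $\beta\KL{\pi^\eta}{g_V}\le(1-\eta)\delta$. So \eqref{main}, applied to $\pi^\eta$ with $n=0$, yields
\[
V^{\pi^\eta}(s)-V(s)\ge\eta\sum_{t\ge0}\gamma^t\,\E^{\pi^\eta}_s\delta(s_t)\ge\eta\,\delta(s).
\]
Now use Proposition~\ref{equivalence}(i) with $n=0$. The last claim follows from the term $t=0$ of \eqref{gap}.
\end{proof}

For example, take finite $\St$ and $\A$, softmax policies $\pi_\theta(a|s)\propto e^{\theta(s,a)}$, and the objective $J(\theta)=\sum_s\rho(s)V^{\pi_\theta}(s)$ with all $\rho(s)>0$. The path $\pi^\eta$ is traced by a smooth curve of parameters through $\theta$. If $\nabla J(\theta)=0$, the slopes above are nonnegative and have $\rho$-average zero. They all vanish, and so $\pi_\theta=\pi^*$.

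\section{Related work}

The equivalence is a known result, and only the route to it is offered as new. The soft Bellman recursion appears in \citet{ziebart}, \citet{fox} and \citet{haarnoja}. \citet[Appendix C]{nachum} prove the equivalence for finite problems. \citet{rm} trace it to convex duality, and \citet[Propositions 1--2 and Theorem 1]{geist} give a compact treatment of finite problems with a general strongly convex regularizer. Proofs for general spaces are in \citet[Theorem B.1]{kerimkulov} and \citet[Theorem 2.3]{jhaveri}, and \citet{zhu} treat unbounded continuous actions. These proofs all go through a contraction. Two neighbouring results are separate statements that we do not revisit: the identity of \citet{schulman} between the two gradients away from the optimum, and the transportation inequality of \citet{rm}.

The closest argument in spirit is the textbook treatment of discounted problems by finite-horizon truncation \citep[Chapter 1]{bertsekas}, which also shows that the iterates converge to $V^*$ before deriving Bellman's equation. It combines the finite-horizon dynamic programming theorem, a tail estimate for bounded stage costs, and a separate characterization of optimal policies. Identity \eqref{main} does the work of all three. Its tail is a Bellman residual, which is bounded under every policy even though the reward and the entropic cost need not be.

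The ingredients of \eqref{main} are borrowed. Telescoping a potential along a trajectory is reward shaping \citep{ng}, extended to time-dependent potentials by \citet{devlin}. Finite-horizon decompositions of a value difference into policy terms and Bellman residuals are standard in regret analysis \citep{cai,shani}. \citet{scherrer} plays the greedy policies of value iteration in reverse order to obtain error bounds. Equation \eqref{step} is the one-step identity of \citet{schulman} and \citet{rm}, and \eqref{gap} is the soft sub-optimality lemma of \citet{mei}. Proposition~\ref{stationary} adapts the mixture step of \citet{kakade}. The optimality of stationary points in the tabular case is in \citet{mei}, and the formula for $\delta$ as a divergence also appears in \citet[Lemma 1]{zhu}. What we add is the observation that, with the potentials $\B^{\max(n-t,0)}V$, one such decomposition proves the whole equivalence without prior knowledge that a fixed point exists.

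\section{Further work}

Boundedness in the state served to make the iterates finite, to control the tails of the series, and to pass to the limit under the integral. It would be useful to find the weakest growth conditions under which these steps survive, with linear-quadratic control as a test case. One may also ask whether a similar choice of potentials shortens the theory for the average-reward criterion, where there is no discount to make the last sum in \eqref{main} small.

\end{document}
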